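# Hard-core bosons with power-law hopping: the imaginary-time echo of a domain wall and its limit shape

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the growth in imaginary time $\tau$ of the domain-wall correlation functions of hard-core bosons on a line, for non-negative hopping parameters $a_k\sim A|k|^{-\alpha}$ and every $\alpha>1$. These functions have been identified in the literature with unitary matrix integrals, which grow as $e^{c\tau^2}$. That identification holds for fermions but fails for bosons. We prove that the logarithm of the bosonic Loschmidt echo grows exponentially in $\tau$, and we find its asymptotics including the multiplicative constant. We also prove a limit shape theorem for the associated random Young diagrams. The constant and the shape are given by a nonlinear integral equation, whose nonlinearity is the pressure of a gas of vicious walkers. We compute this pressure in closed form for $\alpha\le2$ and $\alpha\ge3$. Finally, for general summable non-negative hopping, the logarithm of the echo is $O(\tau^2)$ if and only if the hopping decays exponentially.

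## 1 Introduction

### 1.1 Background

Hard-core bosons with nearest-neighbour hopping are vicious random walkers, and their correlation functions are unitary matrix integrals over Schur polynomials [2]. For a domain wall, the Loschmidt echo is then exactly Gaussian [3]. In imaginary time $\tau$, the wall melts inside an arctic circle whose radius is proportional to $\tau$ [4].

Spin chains realized with trapped ions have approximately power-law couplings [5], so one would like to know what becomes of this picture for long-range hopping. Pérez-García and Tierz proposed a matrix integral for that case [6]. Santilli and Tierz studied its phase transitions [7]. They noted that the spin hamiltonian is not a free-fermion hamiltonian, but argued that the two have the same echo. Vleeshouwers and Gritsev [1] developed the matrix integral into a calculus for long-range random walks (LRRW) of hard-core bosons. They also described the bosonic hamiltonian as a walk on Young diagrams which adds and removes border strips *without signs*, and observed that this walk favours some diagrams over others.

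The matrix integral, however, counts such walks *with* signs. It is derived from a determinant, which is antisymmetric in the particle positions, whereas the bosonic amplitude is symmetric. The difference matters as soon as particles can change their order. The identities for matrix integrals in [1] are not at issue here, but they describe fermions. The bosonic echo, and the diagrams favoured by the bosonic walk, remain to be found.

We solve both problems at large imaginary time, for non-negative power-law hopping. Earlier results beyond the nearest-neighbour XX chain concern solvable models, such as fermions with next-nearest-neighbour hopping [8] and the XXZ chain [9]. The effect of interaction tails on imaginary-time evolution is studied for different chains in [10]. We know of no earlier asymptotics for the present problem.

Our method combines several existing ideas. The control of zeros under spin evolution goes back to the Lee–Yang theorem of Suzuki and Fisher [11], and we use it in the form developed by Borcea, Brändén and Liggett [12, 13]. Passing from real zeros and convergent moments to a free energy is familiar from matching theory [14]. Our estimates on ranges of random walks follow ideas of Le Gall and Rosen [15], and the sum over permutation cycles is Feynman's [16]. Vicious Lévy flights were studied for a fixed number of walkers in [17], while we need them at positive density.

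### 1.2 Structure of the paper and main results

We place the sites at the half-integers and take $H=\sum_{x\ne y}a_{x-y}\sigma_x^-\sigma_y^+$, which is minus the zero-field hamiltonian of [1]. Unless stated otherwise, we assume

$$
a_0=0,\qquad a_k=a_{-k}\ge0,\qquad a_k\sim Ak^{-\alpha}\ \ (k\to\infty),\qquad A>0,\ \ \alpha>1. \tag{1}
$$

In the domain wall $|\emptyset\rangle$, exactly the negative sites are occupied. Configurations reached from it by finitely many jumps are Young diagrams. We describe a diagram by its Frobenius coordinates: the set $X$ of occupied positive sites, and the set $Y$ of those $y>0$ for which $-y$ is empty. Thus $|X|=|Y|$. The correlation functions and the echo are

$$
F_{\lambda;\mu}(\tau)=\sum_{n\ge0}\frac{\tau^n}{n!}\langle\lambda|H^n|\mu\rangle,\qquad F=F_{\emptyset;\emptyset},\qquad \tau\ge0 .
$$

All terms are sums of non-negative weights, so these are the increasing limits of the correlation functions of finite open chains.

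For a single wall, the matrix integral and Szegő's theorem give the value $\exp(\frac{\tau^2}{2}\sum_{k\ge1}ka_k^2)$. The formula in [1] is its square, since a long block of particles has two walls. For bosons, this value is already wrong at order $\tau^3$. A closed walk of three steps creates a particle and a hole, moves one of them, and annihilates them, so

$$
\langle\emptyset|H^3|\emptyset\rangle=4\sum_{j,k\ge1}j\,a_ja_ka_{j+k}>0 .
$$

The true answer involves two lengths. Let $\varepsilon=\sum_{k\in\mathbb Z}a_k$, and let $\xi$ be the continuous-time random walk from $0$ with jump rates $a_k$. Put

$$
L(\tau)=\Big(\frac{Ae^{\varepsilon\tau}}{2\varepsilon}\Big)^{1/(\alpha-1)},\qquad R(\tau)=\mathbb E\,\big|\{\xi(t):0\le t\le2\tau\}\big| . \tag{2}
$$

The order of $R$ is as follows. The constants are given in appendix B.

| $1<\alpha<2$ | $\alpha=2$ | $2<\alpha<3$ | $\alpha=3$ | $\alpha>3$ |
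|---|---|---|---|---|
| $\tau$ | $\tau/\log\tau$ | $\tau^{1/(\alpha-1)}$ | $\sqrt{\tau\log\tau}$ | $\sqrt\tau$ |

Section 2 treats an auxiliary gas. Start $n$ independent walkers with rates $a_k$ at independent uniform sites of an interval of $\ell$ sites. Let $q_n=q_n(T,\ell)$ be the probability that, during $[0,T]$, they stay in the interval and no two of them *meet*, that is, occupy the same site at the same time. Write $\Xi(z)=\sum_nq_n(z\ell)^n/n!$, and let

$$
K\phi(x)=\int_0^\infty\frac{\phi(y)\,dy}{(x+y)^\alpha},\qquad x>0 .
$$

**Theorem 1.** *Assume (1). As $T\to\infty$ with $\ell\ge e^{\sqrt T}$, the function $\frac{R(T)}{\ell}\log\Xi(w/R(T))$ converges for all $w\ge0$ to a limit $p(w)$ which depends only on $\alpha$. With $W$ the Lambert function,*

$$
p(w)=\begin{cases}W(w)+\frac12W(w)^2,&1<\alpha\le2,\\[4pt] \displaystyle\frac1\pi\int_0^\infty\log\Big(1+\frac{w^2}{y^2}e^{-\pi y^2/4}\Big)dy,&\alpha\ge3.\end{cases} \tag{3}
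$$

*For every $\alpha>1$, the equation*

$$
\psi=K\big[\psi\,p'(\psi^2)\big] \tag{4}
$$

*has exactly one positive solution for which $\rho=\psi^2p'(\psi^2)$ is integrable. The function $\rho$ is continuous, positive and decreasing.*

Section 3 applies this gas to the domain wall and proves our main result.

**Theorem 2.** *Assume (1). For fixed diagrams $\lambda,\mu$, the function $F_{\lambda;\mu}$ is finite, and as $\tau\to+\infty$,*

$$
\log F_{\lambda;\mu}(\tau)\sim 2C_\alpha\frac{L(\tau)}{R(\tau)},
$$

*where*

$$
C_\alpha=(\alpha-1)\int_0^\infty\rho\,dx=\max_{\phi\ge0,\ \langle\phi,K\phi\rangle<\infty}\Big\{\int_0^\infty p\big((K\phi)^2\big)dx-\langle\phi,K\phi\rangle\Big\}. \tag{5}
$$

The echo is therefore doubly exponential, however large $\alpha$ and however small $A$ may be.

Normalizing the weights of the trajectories counted by $F(\tau)$ gives a probability measure $\mathbb P_\tau$. Its marginal at time $\tau/2$ is the distribution of configurations in the normalized state $e^{\tau H/2}|\emptyset\rangle$.

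**Theorem 3.** *Assume (1). Fix $0<\beta<1$, $\eta>0$ and a bounded continuous function $f$ on $(0,\infty)$. There is $c>0$ such that, for large $\tau$,*

$$
\mathbb P_\tau\Big(\Big|\frac RL\sum_{x\in X(\beta\tau)}f(x/L)-\int_0^\infty f\rho\,dx\Big|>\eta\Big)\le e^{-cL/R}.
$$

*The same holds for $Y$.*

A typical diagram thus has of order $L/R$ rows and columns whose lengths are of order $L$. The rescaled density $\rho$ does not depend on $\beta$ and, unlike the nearest-neighbour profile, has no edge.

Section 3.5 proves two further statements.

**Corollary 4.** *Assume (1).*

*(a) As $n\to\infty$ through even integers, $\langle\emptyset|H^n|\emptyset\rangle^{1/n}\sim\dfrac{\varepsilon}{e(\alpha-1)}\dfrac n{\log n}$.*

*(b) Let $F^{(N)}$ be the echo of the open chain $|x|<N$, and let $\tau=\theta\log N$ with $\theta>0$ fixed. Then $\log F^{(N)}$ is $o(N)$ if $\theta\le(\alpha-1)/\varepsilon$, and is of order $N\log N$ if $\theta>(\alpha-1)/\varepsilon$.*

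**Proposition 5.** *Let $a_k=a_{-k}\ge0$ be any summable sequence with $a_0=0$. Then $\log F(\tau)=O(\tau^2)$ as $\tau\to+\infty$ if and only if $\sum_ka_ke^{\eta|k|}<\infty$ for some $\eta>0$.*

We conclude in section 4. Appendices A and B contain the facts we need about stable polynomials and about a single random walk. Throughout, $c$ and $C$ denote positive constants which may change from line to line.

## 2 Vicious walkers and real-rooted polynomials

In this section, $R=R(T)$ and $M=\ell/R$. Limits are taken as $T\to\infty$ with $\ell\ge e^{\sqrt T}$. We write $\tilde q_n$ and $\tilde\Xi$ for the quantities obtained by dropping the requirement that the walkers stay in the interval.

### 2.1 The zeros of the grand partition function

Let $I$ be the interval, let $\Lambda\supseteq I$ be a finite set of sites, and let $H_\Lambda$ be the hamiltonian on $\Lambda$. Consider $n$ independent walkers, killed when two meet or one leaves $\Lambda$. Their generator is $H_\Lambda-\varepsilon n$. Their survival probability from a set $X$ is therefore $e^{-\varepsilon Tn}(e^{TH_\Lambda}\mathbf 1)(X)$, where $\mathbf 1$ is the constant function.

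The generating polynomial of $\mathbf 1$ is $\prod_x(1+z_x)$, which is stable. By appendix A, so is the generating polynomial of $e^{TH_\Lambda}\mathbf 1$. Set $z_x=ze^{-\varepsilon T}$ on $I$ and $z_x=0$ elsewhere. Taking $\Lambda=I$ shows that $\Xi$ has only real zeros, and letting $\Lambda$ exhaust the line shows the same for $\tilde\Xi$. Each is therefore of the form

$$
\prod_j(1+\zeta_jz),\qquad\zeta_j\ge0. \tag{6}
$$

By Newton's inequalities, $\log q_n$ is concave in $n$.

We next express the power sums of the $\zeta_j$ through the Mayer expansion. Let $\mathbb M$ be the law of one path, summed over its starting site in $I$. For $\Xi$, restrict $\mathbb M$ to paths which stay in $I$. Comparing coefficients in the logarithm of (6) gives

$$
\sum_j\zeta_j^n=\frac{(-1)^{n-1}}{(n-1)!}\sum_G(-1)^{|G|}\,\mathbb M^{\otimes n}(i\text{ meets }j\text{ for all }ij\in G). \tag{7}
$$

The sum is over connected graphs on $\{1,\dots,n\}$, and $|G|$ is the number of edges.

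Take independent copies $\xi_i$ of $\xi$, and put $\mathcal S_{ij}=\{\xi_j(t)-\xi_i(t):t\le T\}$. Walkers started at $x_i$ and $x_j$ meet exactly when $x_i-x_j\in\mathcal S_{ij}$. Define

$$
N_G=\#\{x\in\mathbb Z^n:\ x_1=0,\ x_i-x_j\in\mathcal S_{ij}\text{ for all }ij\in G\}.
$$

We have $\mathbb E|\mathcal S_{ij}|=R$ and $\mathbb E|\mathcal S_{ij}|^k\le k!R^k$ (appendix B). Moreover, $N_G$ is at most the product of the $|\mathcal S_{ij}|$ over any spanning tree of $G$. By Hölder's inequality, $N_G/R^{n-1}$ is bounded in $L^2$.

Penrose's inequality [18] states that, for a hard-core interaction, the absolute value of the signed sum over connected graphs is at most the unsigned sum over trees. There are $n^{n-2}$ trees, so

$$
\sum_j\zeta_j^n\le n^{n-2}\ell R^{n-1}. \tag{8}
$$

### 2.2 The scaling limit of the pressure

For the zeros of $\Xi$, let $\nu_{T,\ell}=\ell^{-1}\sum_j\zeta_j\delta_{\zeta_j/R}$. Then

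$$
\frac1M\log\Xi(w/R)=\int\frac{\log(1+wu)}u\,\nu_{T,\ell}(du).
$$

The moment of order $n-1$ of $\nu_{T,\ell}$ is (7) divided by $\ell R^{n-1}$.

Let $\Delta$ be the largest displacement of the $n$ walkers up to time $T$. Each arrangement counted by $N_G$ has between $\ell-4n\Delta$ and $\ell$ translates which stay in $I$. By (24), $\Delta/\ell\to0$ in probability. The term of (7) belonging to $G$, divided by $\ell R^{n-1}$ and without its prefactor, is thus $\mathbb EN_G/R^{n-1}+o(1)$.

We show below that each $\mathbb EN_G/R^{n-1}$ has a limit which depends only on $\alpha$. By (8), the limiting moments satisfy Carleman's condition. Hence $\nu_{T,\ell}$ converges weakly to a measure $\nu$ on $[0,\infty)$, of mass one and mean one. This gives

$$
\boxed{\ p(w)=\int\frac{\log(1+wu)}u\,\nu(du).\ } \tag{9}
$$

In particular, $p$ is increasing and strictly concave, $p'(0)=1$, and $p(w)\le w$.

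#### 2.2.1 The case $1<\alpha\le2$

Here $|\mathcal S_{ij}|/R\to1$ in probability (appendix B), so every tree has limit $1$. We claim that every other graph has limit $0$. Such a graph contains a cycle $Z$ of some length $k\ge3$, and $N_G$ is at most $N_Z$ times $n-k$ factors $|\mathcal S_{ij}|$. It suffices to prove that $N_Z/R^{k-1}\to0$ in probability.

Write $P_t=\mathbb P(\xi(t)=0)$. Let $g=\int_0^TP_{2t}\,dt$ be the mean time that $\xi_j-\xi_i$ spends at the origin up to time $T$. Summing the mean occupation times over all sites gives $T\le Rg$.

Call a point of $\mathcal S_{ij}$ *thin* if $\xi_j-\xi_i$ spends less than $\eta g$ there during $[0,2T]$. The time spent at the origin before an independent exponential time of mean $T$ is exponentially distributed, with mean at least $g/e$. The time spent there before $T$ is therefore less than $\eta g$ with probability at most $e\eta/(1-e^{-1})\le5\eta$. By the strong Markov property, the expected number of thin points is at most $5\eta R$.

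Arrangements which use a thin point on a given edge can be counted along a spanning tree through that edge. Their contribution to $N_Z/R^{k-1}$ tends to zero in probability as $\eta\to0$, uniformly in $T$.

For the other arrangements, we bound each indicator by an occupation time divided by $\eta g$. Meetings at times $t_1,\dots,t_k$ around the cycle determine the starting points. They are consistent only if $\sum_i(\xi_i(t_i)-\xi_i(t_{i-1}))=0$, where $t_0=t_k$. The expected number of these arrangements is thus at most

$$
(\eta g)^{-k}\int_{[0,2T]^k}P_{\sum_i|t_i-t_{i-1}|}\,dt\ \le\ C(\eta g)^{-k}T^{k-\sigma}\ \le\ C\eta^{-k}R^{k-1}\,\frac{T^{1-\sigma}}g .
$$

We used $P_t\le Ct^{-\sigma}$ with $\sigma=\min(\frac32,\frac1{\alpha-1})<k-1$. The last fraction tends to zero, because $\sigma>1$ when $\alpha<2$ and $g\to\infty$ when $\alpha=2$. This proves the claim.

It follows that $wp'(w)=\sum_{n\ge1}(-n)^{n-1}w^n/n!=W(w)$ for small $w$. By analyticity of (9), this holds for all $w>0$. Integration gives the first line of (3).

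#### 2.2.2 The case $\alpha>2$

By appendix B, $\xi_i(T\,\cdot)/R$ converges to a symmetric stable process of index $\min(\alpha-1,2)$. Its normalization is such that the closed range $\mathcal S^\infty_{ij}$ of the difference of two copies on $[0,1]$ has expected Lebesgue measure one. Along any sequence $T\to\infty$, we may assume almost sure convergence by Skorokhod's representation.

Put $E^-_{ij}=\{u:\lfloor Ru\rfloor\in\mathcal S_{ij}\}$ and $E^+_{ij}=\{u:\lceil Ru\rceil\in\mathcal S_{ij}\}$. These sets eventually lie in any neighbourhood of the compact set $\mathcal S_{ij}^\infty$. Hence $|E^\pm_{ij}\setminus\mathcal S_{ij}^\infty|\to0$ almost surely, and also in $L^1$ by the moment bound. Since $\mathbb E|E^\pm_{ij}|=1=\mathbb E|\mathcal S^\infty_{ij}|$, the measures of the symmetric differences tend to zero in $L^1$ as well.

Now $N_G/R^{n-1}$ is the measure of the set of $y$, with $y_1=0$, such that $\lfloor Ry_i\rfloor-\lfloor Ry_j\rfloor\in\mathcal S_{ij}$ for all $ij\in G$. This integer is the floor or the ceiling of $R(y_i-y_j)$. We bound the error on each edge by integrating along a spanning tree through that edge, and obtain

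$$
\frac{\mathbb EN_G}{R^{n-1}}\longrightarrow\mathbb E\,\big|\{(y_2,\dots,y_n):\ y_i-y_j\in\mathcal S_{ij}^\infty\text{ for all }ij\in G\}\big| .
$$

#### 2.2.3 Evaluation for $\alpha\ge3$

For $\alpha\ge3$ the limit process is Brownian. The preceding argument also applies to the nearest-neighbour walk with $a_{\pm1}=1$, for which $R^2\sim32T/\pi$, and it gives the same $\nu$. We may therefore compute $p$ for that walk. We place it on a ring of even length $\ell$ and let $\ell\to\infty$ first. The factorization (6) holds on the ring, and the coefficients (7) per site tend to their values on the line.

Because $q_n$ decreases with $n$, the ratio of $\Xi(z)$ to its even part lies between $1$ and $1+z\ell$. For even particle number, the Jordan–Wigner transformation gives free fermions with momenta $k\in\frac{2\pi}\ell(\mathbb Z+\frac12)$. The even part of $\mathbf 1$ is $\exp(\sum_{x<y}c_x^\dagger c_y^\dagger)|0\rangle$, which is the usual Pfaffian formula for free endpoints [19]. The matrix $\operatorname{sgn}(y-x)$ has eigenvalues $i\cot(k/2)$ on these momenta. The even part of $\Xi$ is therefore

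$$
\prod_{0<k<\pi}\Big(1+z^2\cot^2(k/2)\,e^{-4T(1-\cos k)}\Big).
$$

Let $\ell\to\infty$, substitute $z=w/R$ and $k=2y/R$, and let $T\to\infty$. Dominated convergence gives the second line of (3).

### 2.3 A bound at high density

Near the wall we will need an estimate which is uniform in the density. Define

$$
V_{T,\ell}(m)=\frac1M\log\max_{n\ge0}\,q_ne^{mn}.
$$

This function is convex and non-negative, and it vanishes for $m\le0$.

Let $t\ge t_0$, where $t_0$ is a large constant. For the moment, use $t$ in place of $T$ in $\tilde q_n$, $\tilde\Xi$ and $\mathcal S_{12}$. Choose an integer scale $b=b(t)$ on which the walk has a stable limit. After multiplying $b$ by a constant, appendix B gives

$$
\mathbb P\big(\mathcal S_{12}\not\subset[-b/2,b/2]\big)\le\tfrac18,\qquad\mathbb P(\xi(t)=x)\ge c_1/b\quad(|x|\le b). \tag{10}
$$

By Cauchy–Schwarz, $\mathbb E|\mathcal S_{12}\cap[-b/2,b/2]|\ge R(t)/2$. In particular $b\ge R(t)/4$.

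Consider $\tilde\Xi$ for an interval of $b$ sites. By (7) and (8),

$$
\sum\zeta_j=b,\qquad\sum\zeta_j^2\ge bR(t)/4,\qquad\sum\zeta_j^3\le3bR(t)^2 .
$$

Take $z=1/(16R(t))$ and use $\log(1+u)\le u-u^2/2+u^3/3$. This gives $e^{-zb}\tilde\Xi(z)\le e^{-zb/256}$. The left side is the average of the decreasing sequence $\tilde q_n$ under a Poisson law of mean $zb\ge1/64$. For $k=\lceil C_0zb\rceil$, Markov's inequality yields $(1-1/C_0)\tilde q_k\le e^{-zb/256}$. If $C_0$ is a large constant, then $\tilde q_k\le e^{-ck}$. Dividing $n$ walkers into independent groups of $k$, we find

$$
\tilde q_n\le e^{-c(n-k)}\quad\text{for all }n,\qquad k\le Cb/R(t). \tag{11}
$$

Now start $n$ walkers at *arbitrary* sites of an interval of length $\ell\ge b$. Cover the interval by at most $2\ell/b$ disjoint cells of length $b$. By (10), we can select each walker independently with probability $c_1$, in such a way that a selected walker is uniformly distributed on its starting cell at time $t$. Apply (11) to the selected walkers of each cell during $[t,2t]$, and average over the selection. We obtain

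$$
\mathbb P(\text{no meeting during }[0,2t])\le\exp\big(C\ell/R(t)-cn\big).
$$

Apply this in $j$ consecutive time intervals, with $t=T/2j\ge t_0$. Since $R$ is subadditive, $R(t)\ge R(T)/2j$, and so $q_n\le\exp(Cj^2M-cjn)$. Choose $j=\lceil m/c\rceil$ for $m\ge1$, and use convexity for $m\le1$. For large $T$ and all $\ell\ge e^{\sqrt T}$, the result is

$$
V_{T,\ell}(m)\le C(m+m^2),\qquad0\le m\le T^{3/4}. \tag{12}
$$

By the definition of $V_{T,\ell}$, we have $M^{-1}\log\Xi(w/R)\le V_{T,\ell}(m)+we^{-m}$. Taking $m=\log w$ gives

$$
p(w)\le C\log^2w,\qquad w\ge e. \tag{13}
$$

### 2.4 The free energy at fixed density

Put $\varrho(w)=wp'(w)$ and $\mathsf m(w)=-\log p'(w)$. By (9), both vanish at $0$ and are smooth and strictly increasing for $w>0$. Jensen's inequality gives $\mathsf m(w)\le\log(1+w)$. Concavity and (13) give $\mathsf m(w)\to\infty$ as $w\to\infty$.

Define $V$ on $\mathbb R$, and $U$ on the range of $\varrho$, by

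$$
V(\mathsf m)=p-\varrho,\qquad U(\varrho)=\varrho\,\mathsf m-V(\mathsf m),\qquad V=0\text{ on }(-\infty,0].
$$

Differentiation in $w$ gives $V'=\varrho$ and $U'=\mathsf m$. Thus $V$ is continuously differentiable, and $U$ is increasing and strictly convex.

Fix $w>0$, and give $n$ the probability $q_n(wM)^n/(n!\,\Xi(w/R))$. By (6), $n$ is a sum of independent Bernoulli variables. Its mean is $(\varrho(w)+o(1))M$, and its variance is at most its mean. Some value $n\sim\varrho(w)M$ therefore has probability at least $cM^{-1/2}$. For this value, Stirling's formula gives

$$
M^{-1}\log q_n\to p-\varrho\log w+\varrho\log\varrho-\varrho=-U(\varrho).
$$

Since $q_n$ is monotone and $U$ is continuous, the limit holds for every sequence $n\sim\varrho M$.

The concave functions $n/M\mapsto M^{-1}\log(q_ne^{\mathsf m(w)n})$ thus converge, near $\varrho(w)$, to a function with a strict maximum there. Their global maxima must converge too. We arrive at

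$$
\boxed{\ \frac1M\log q_n\to-U(\varrho)\ \text{ if }\ \frac nM\to\varrho=\varrho(w),\qquad V_{T,\ell}(m)\to V(m)\ \text{ for all }m\in\mathbb R.\ } \tag{14}
$$

### 2.5 The integral equation

Let $\mathcal H=L^2\big((0,\infty),k^{\alpha-1}dk/\Gamma(\alpha)\big)$ and $e_x(k)=e^{-kx}$, so that $\langle e_x,e_y\rangle_{\mathcal H}=(x+y)^{-\alpha}$. To a real $g\in\mathcal H$ we associate $\psi(x)=\langle g,e_x\rangle_{\mathcal H}$. This function determines $g$, and

$$
\psi(x)^2\le(2x)^{-\alpha}\|g\|^2. \tag{15}
$$

If $\phi\ge0$ and $\langle\phi,K\phi\rangle<\infty$, then $g=\int\phi(y)e_y\,dy$ has $\psi=K\phi$ and $\|g\|^2=\langle\phi,K\phi\rangle$.

Consider $\mathcal J(g)=\int p(\psi_+^2)\,dx-\|g\|^2$, where $\psi_+=\max(\psi,0)$. By (13) and $p(w)\le w$, the integral $\int_0^\infty p(x^{-\alpha})dx$ is finite. By (15), the first term of $\mathcal J$ is then at most $C\|g\|^{2/\alpha}$. It is weakly continuous on bounded sets, by dominated convergence. Since $\alpha>1$, $\mathcal J$ has a maximizer.

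The maximum is positive. Indeed, as $t\downarrow0$,

$$
t^{-2}\mathcal J(te_y)\to\frac{y^{1-2\alpha}}{2\alpha-1}-(2y)^{-\alpha},
$$

which is positive for small $y$.

For a maximizer, put $\phi=\psi_+p'(\psi_+^2)$. The function $s\mapsto sp'(s^2)$ is bounded by (13), so we may differentiate $\mathcal J$ in the direction $e_y$. This gives $\psi(y)=K\phi(y)$. Hence $\psi$ is positive and solves (4), and $\int\rho=\langle\phi,K\phi\rangle=\|g\|^2$ is finite.

Replacing $\psi(x)$ by $\psi(x/s)$ multiplies the two terms of $\mathcal J$ by $s$ and $s^\alpha$. Stationarity at $s=1$ gives $\int p(\psi^2)=\alpha\int\rho$. This proves the equality of the two expressions in (5). With $m(x)=\mathsf m(\psi(x)^2)$, we also have

$$
C_\alpha=\int_0^\infty V(m(x))\,dx. \tag{16}
$$

We finally record some properties of *any* positive solution of (4) with integrable $\rho$. The functions $\psi$, $\rho$ and $m$ are continuous, positive and decreasing, and

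$$
\rho=\phi\,K\phi=\phi^2e^m,\qquad m(x)\le\log(1+Cx^{-\alpha}),\qquad\|e^{-m/2}Ke^{-m/2}\|_{L^2\to L^2}\le1. \tag{17}
$$

The bound on $m$ follows from (15). The norm bound is Schur's test with the positive function $\sqrt\rho$, which the operator fixes. By (13) and (15), $\rho m$ is integrable. Uniqueness will be proved in section 3.4.

## 3 Applying the vicious gas to long-range random walks

We now fix a positive solution of (4) with integrable $\rho$, and write $L=L(\tau)$ and $R=R(\tau)$.

### 3.1 Histories in terms of particles and holes

The echo is the total weight of all *histories*. These are paths of configurations on $[0,\tau]$ from $\emptyset$ to $\emptyset$, with weight $a_k\,dt$ for each jump of length $k$.

A jump from $-y$ to $x$ adds $x$ to $X$ and $y$ to $Y$. We call it a *birth*, and we call the reverse jump a *death*. Both have weight $a_{x+y}\,dt$. Every other jump moves one point of $X$ or one point of $Y$.

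A history therefore consists of particle lines and hole lines on the positive half-line. One line of each kind starts at every birth, and one of each kind ends at every death. A line living on $[s,t]$ has weight $e^{\varepsilon(t-s)}$ times the law of the random walk from its starting site. The only interaction is that lines of the same kind may not meet.

The dominant lines turn out to live for almost the whole time. For these, the growth $e^{\varepsilon\tau}$ balances the rate $AL^{1-\alpha}$ of a jump over distance $L$, which explains (2).

### 3.2 Lower bound

Divide a compact interval $J\subset(0,\infty)$ into intervals $J_i$ of length $h$. Let $I_i$ be the set of sites in $LJ_i$, and let $\ell_i=|I_i|$. Take a symmetric array of non-negative integers $n_{ij}$, with row sums $n_i$. We keep only the histories with the following properties.

1. For each $i,j$, there are $n_{ij}$ births in $[0,\tau/2]$ and $n_{ij}$ deaths in $[\tau/2,\tau]$ with $x\in I_i$ and $y\in I_j$. There are no other births or deaths.
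2. Every line stays in the set $I_i$ where it was born.

Write the growth factor of a line as $e^{\varepsilon\tau}e^{-\varepsilon s}e^{-\varepsilon(\tau-t)}$. Integration over the time of a birth or a death then gives $\vartheta=\int_0^{\tau/2}e^{-2\varepsilon s}ds\sim1/(2\varepsilon)$. For each kind of line, there are $n_i!$ ways to join the births to the deaths in $I_i$.

For given times, the admissible paths of these $n_i$ lines have total mass at least $\ell_i^{n_i}q_{n_i}(\tau,\ell_i)$, apart from their growth factors. Indeed, counting measure is stationary for the walk. We may thus extend all paths to $[0,\tau]$ and impose the constraints on the extensions.

With $\underline a_{ij}$ the minimum of $a_{x+y}$ on $I_i\times I_j$, it follows that

$$
F(\tau)\ge\Big[\prod_{i,j}\frac{(\underline a_{ij}\vartheta e^{\varepsilon\tau})^{n_{ij}}}{n_{ij}!}\prod_in_i!\,\ell_i^{n_i}\,q_{n_i}(\tau,\ell_i)\Big]^2. \tag{18}
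$$

Choose $n_{ij}=\lfloor\Gamma_{ij}L/R\rfloor$, where

$$
\Gamma_{ij}=\iint_{J_i\times J_j}\frac{\phi(x)\phi(y)}{(x+y)^\alpha}\,dx\,dy .
$$

Let $\rho_J=\phi\,K(\phi1_J)\le\rho$, and let $\rho_i=h^{-1}\sum_j\Gamma_{ij}$ be its average on $J_i$. By (2), $\underline a_{ij}\vartheta e^{\varepsilon\tau}\sim K_{ij}/L$, where $K_{ij}$ is the infimum of $(x+y)^{-\alpha}$ on $J_i\times J_j$. Stirling's formula and (14) give

$$
\liminf_{\tau\to\infty}\frac R{2L}\log F\ge\sum_{i,j}\Gamma_{ij}\log\frac{h^2K_{ij}\rho_i}{\Gamma_{ij}}-h\sum_iU(\rho_i).
$$

As $h\to0$, the first identity in (17) shows that the right side tends to

$$
\int_J\big[\rho_Jm+\rho_J\log(\rho_J/\rho)-U(\rho_J)\big]dx .
$$

The three terms are dominated by $\rho m$, $\rho$ and $\rho m$. Letting $J$ increase to $(0,\infty)$, we obtain

$$
\boxed{\ \liminf_{\tau\to\infty}\frac RL\log F\ge2\int_0^\infty V(m)\,dx.\ } \tag{19}
$$

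### 3.3 Upper bound

To obtain the limit shape at the same time, we include sources. Fix $u\in\mathbb R$ and a continuous function $f$ with compact support in $(0,\infty)$. Let $F[u,f]$ be the total weight of the histories with the additional factor

$$
\exp\Big(u|X(\beta\tau)|+u|Y(\beta\tau)|+\sum_{x\in X(\beta\tau)}f(x/L)\Big).
$$

We will replace the hard-core interaction by a penalty on each line, at a controlled cost. What remains is a free Bose gas, which we show to be negligible. Constants may depend on $u$, $f$ and a parameter $0<\delta<1$.

#### 3.3.1 Reduction to free bosons

Set

$$
L'=Le^{(u+3\alpha\delta)/(\alpha-1)},\qquad i_0=-\lfloor\sqrt\tau/\delta\rfloor,\qquad L_0=L'e^{\delta i_0},\qquad S=\tau^{3/4},\qquad T=\tau-2S .
$$

Thus $L_0$ is of order $Le^{-\sqrt\tau}$. We partition the positive sites into *bins* $I_i$, of sizes $\ell_i$.

- For $i\ge i_0$, the sites in $[L'e^{\delta i},L'e^{\delta(i+1)})$ form an *outer bin*. Put $m_i=m(e^{\delta i})$, and let $f_i$ be the supremum of $f(x/L)$ on this interval.
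- Each site $x<L_0$ forms an *inner bin* by itself.

We replace each birth or death weight by its maximum $\bar a_{ij}$ over the pair of bins involved. We then use the hard-core condition twice.

First, let $v(x)=\varepsilon+L_0/x$ for $x<2L_0$, and $v(x)=0$ otherwise. Multiply the weight of every line by $e^{-\int v}$, where the integral runs along the line. A site carries at most one line of each kind. This change is therefore compensated by the overall factor $\exp(2\tau\sum_xv(x))=\exp O(\tau^2L_0)$, which is $e^{o(L/R)}$.

Second, call a line *good* if it is born before $S$, dies after $\tau-S$, and stays in one outer bin. The sources contribute at most $e^{u+f_i}$ for a good particle line in bin $i$, and $e^u$ for a good hole line. They contribute at most $C$ for any other line.

Fix the times and bins of all births and deaths, the way they are joined, and which lines are good. Keep the hard-core condition only between good lines of the same kind and bin, during $[S,\tau-S]$. By stationarity of counting measure, the paths of $n$ good particle lines in bin $i$ have mass at most

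$$
\ell_i^nq_n(T,\ell_i)\le\big(\ell_ie^{-m_i-f_i}\big)^n\exp\Big(\frac{\ell_i}{R(T)}V_{T,\ell_i}(m_i+f_i)\Big).
$$

The same bound holds for hole lines with $f_i$ replaced by $0$. The last factor does not depend on $n$, so

$$
\log F[u,f]\le\sum_{i\ge i_0}\frac{\ell_i}{R(T)}\big[V_{T,\ell_i}(m_i+f_i)+V_{T,\ell_i}(m_i)\big]+\log Z+o(L/R). \tag{20}
$$

Here $Z$ is a sum over histories of non-interacting lines. A line of either kind, from bin $i$ at time $s$ to bin $j$ at time $t>s$, has weight

$$
G_{ij}(s,t)=e^{\varepsilon(t-s)}\big[\ell_ie^{u-m_i}\,1_{\{i=j\text{ outer}\}}+CB_{ij}(s,t)\big].
$$

The quantity $B_{ij}$ is the integral of $e^{-\int v}$ over those paths from $I_i$ to $I_j$ which stay positive and are not good, summed over the starting site. By time reversal, $G(s,t)$ is a symmetric matrix. We set $G(s,t)=0$ for $s\ge t$.

If there are $n$ births and $n$ deaths, label them and divide by $n!^2$. The two kinds of lines define two bijections from births to deaths. The integrated weight factorizes over the cycles of the permutation by which these differ. The exponential formula gives

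$$
\log Z=\sum_{r\ge1}\frac1r\int_{[0,\tau]^{2r}}\operatorname{tr}\prod_{l=1}^r\big[G(s_l,t_l)\,\bar a\,G(s_{l+1},t_l)\,\bar a\big]\,ds\,dt,\qquad s_{r+1}=s_1. \tag{21}
$$

For any positive numbers $d_i$, these traces are unchanged if we replace $\bar a$ and $G$ by

$$
\hat a_{ij}=\frac{\sqrt{\ell_i\ell_j}}{d_id_j}\bar a_{ij},\qquad\hat G_{ij}=\frac{d_id_j}{\sqrt{\ell_i\ell_j}}G_{ij}.
$$

For an outer bin $i$ and an inner bin $\{x\}$, we choose

$$
d_i^2=AL'^{\,1-\alpha}e^{m_i+2\alpha\delta}=2\varepsilon\,e^{-\varepsilon\tau+m_i-u-\alpha\delta},\qquad d_x^2=e^{\alpha\sqrt\tau}x^{1-\alpha}.
$$

By (17), $1\le e^{m_i}\le Ce^{\alpha\sqrt\tau}$.

#### 3.3.2 Births and deaths

Let $\chi_i$ be the indicator of $[e^{\delta i},e^{\delta(i+1)})$, normalized in $L^2$. By (1) and the monotonicity of $m$, we have, uniformly over outer bins,

$$
\hat a_{ij}\le(1+o(1))\,e^{-\alpha\delta}\,\langle\chi_i,e^{-m/2}Ke^{-m/2}\chi_j\rangle .
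$$

By (17), the outer block of $\hat a$ has norm at most $e^{-\alpha\delta}+o(1)$.

For all bins, $\bar a_{ij}\le C(x+y)^{-\alpha}$ on $I_i\times I_j$. Up to constants, the squared Hilbert–Schmidt norms of the inner, mixed and outer blocks are therefore bounded, respectively, by

$$
\begin{aligned}
e^{-2\alpha\sqrt\tau}\sum_{x,y<L_0}(x+y)^{-2}&=o(1),\\
e^{-\alpha\sqrt\tau}L^{\alpha-1}\sum_{x<L_0\le y}x^{\alpha-1}y^{-2\alpha}&=O(e^{-\sqrt\tau}),\\
L^{2\alpha-2}\sum_{x,y\ge L_0}(x+y)^{-2\alpha}&=O(e^{2\alpha\sqrt\tau}).
\end{aligned}
$$

For large $\tau$, we conclude that $\|\hat a\|\le1$ and $\|\hat a\|_{\rm HS}^2\le Ce^{2\alpha\sqrt\tau}$.

#### 3.3.3 Propagation of the lines

Schur's test with the vector $(\sqrt{\ell_i}/d_i)_i$ gives

$$
\|\hat G(s,t)\|\le\kappa(s,t):=\sup_i\frac{d_i^2}{\ell_i}\sum_jG_{ij}(s,t).
$$

We estimate $\kappa$ in $L^2([0,\tau]^2)$. Put $E(s,t)=e^{-\varepsilon s-\varepsilon(\tau-t)}$, so that $\|2\varepsilon E\|_2\le1$.

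*Outer bins.* A walker started uniformly in $I_i$ leaves it within time $\tau$ with probability at most $e^{-c\tau}$. Indeed, it must either start within $\sqrt{\ell_i}$ of an end or travel a distance $\sqrt{\ell_i}$, and (24) applies. The expression under the supremum is thus at most

$$
2\varepsilon e^{-\alpha\delta}E+Ce^{\alpha\sqrt\tau}E\,\big(e^{-c\tau}+1_{\{s\ge S\text{ or }t\le\tau-S\}}\big).
$$

The second term has $L^2$ norm $O(e^{\alpha\sqrt\tau-\varepsilon S})$, which tends to zero.

*Inner bins.* Let $x<L_0$ and $r=t-s$. On paths which stay below $2L_0$, the constant part of $v$ cancels the factor $e^{\varepsilon r}$. Keeping the rest of $v$ only until the first jump, we see that these paths contribute at most $e^{-rL_0/x}+\varepsilon x/L_0$.

Suppose instead that the path first reaches $[2L_0,\infty)$ at its $n$th jump. One of its first $n$ jumps then has length at least $L_0/n$, which has probability at most $Cn^\alpha L_0^{1-\alpha}$. Given the jumps, each of the $n$ completed holding times contributes a factor $\varepsilon/(\varepsilon+v)\le\frac12$ to the mean of $e^{-\int v}$. The first of these factors is at most $\varepsilon x/L_0$. After summing over $n$, such paths contribute at most

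$$
Ce^{\varepsilon\tau}L_0^{1-\alpha}\,x/L_0\le Ce^{\alpha\sqrt\tau}x/L_0 .
$$

We now multiply by $d_x^2$ and use the bounds

$$
x^{2-\alpha}/L_0\le e^{-c\tau},\qquad x^{1-\alpha}e^{-rL_0/x}\le Ce^{-r\sqrt{L_0}}+L_0^{(1-\alpha)/2}.
$$

The supremum over the inner bins is then at most $e^{-c\tau}+Ce^{\alpha\sqrt\tau}e^{-r\sqrt{L_0}}$, whose $L^2$ norm tends to zero.

Altogether, $\|\kappa\|_2\le e^{-\alpha\delta}+o(1)$. In each trace in (21), we estimate two factors $\hat a$ in the Hilbert–Schmidt norm and all other factors in the operator norm. The time integral of the resulting cyclic product of kernels $\kappa$ is at most $\|\kappa\|_2^{2r}$. Hence

$$
\log Z\le\|\hat a\|_{\rm HS}^2\sum_{r\ge1}\frac{\|\kappa\|_2^{2r}}r\le Ce^{2\alpha\sqrt\tau}=o(L/R).
$$

It remains to evaluate the sum in (20). We have $R(T)\sim R$, $\ell_i\ge e^{\sqrt T}$ and $m_i=O(\sqrt\tau)$. The bounds (12) and (17) therefore allow us to apply (14) term by term. The sum, multiplied by $R/L$, tends to

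$$
\frac{L'}L\sum_{i\in\mathbb Z}(e^\delta-1)e^{\delta i}\big[V(m_i+f_i)+V(m_i)\big].
$$

The same bounds allow us to let $\delta\to0$ in this Riemann sum. With $m^{(u)}(x)=m(xe^{-u/(\alpha-1)})$, we arrive at

$$
\boxed{\ \limsup_{\tau\to\infty}\frac RL\log F[u,f]\le\int_0^\infty\big[V(m^{(u)}+f)+V(m^{(u)})\big]dx.\ } \tag{22}
$$

### 3.4 Correlation functions and the limit shape

Equations (16), (19) and (22) prove Theorem 2 for $\lambda=\mu=\emptyset$. Since $a_k>0$ for all large $k$, the allowed jumps connect all diagrams. Thus $F_{\lambda;\emptyset}(h)>0$ for every $h>0$. Moreover,

$$
F_{\lambda;\emptyset}(h)\,F(\tau-2h)\,F_{\emptyset;\mu}(h)\le F_{\lambda;\mu}(\tau)\le\frac{F(\tau+2h)}{F_{\emptyset;\lambda}(h)\,F_{\mu;\emptyset}(h)} .
$$

Letting $\tau\to\infty$ and then $h\to0$ proves Theorem 2 in general.

Next let $f$ have compact support. By (19) and (22) with $u=0$,

$$
\limsup_{\tau\to\infty}\frac RL\log\mathbb E_\tau\exp\Big(s\sum_{x\in X(\beta\tau)}f(x/L)\Big)\le\int\big[V(m+sf)-V(m)\big]dx=s\int f\rho\,dx+o(s)
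$$

as $s\to0$. Chernoff's inequality, with small $s$ of either sign, proves Theorem 3 for such $f$.

This argument applies to any positive solution of (4) with integrable $\rho$, while $\mathbb P_\tau$ does not depend on that choice. Hence $\rho$ is unique. So is $\psi$, because $\varrho$ is strictly increasing. This completes the proof of Theorem 1.

Taking $f=0$ in (22) and using (5), we find in the same way

$$
\limsup_{\tau\to\infty}\frac RL\log\mathbb E_\tau e^{2u|X(\beta\tau)|}\le2C_\alpha\big(e^{u/(\alpha-1)}-1\big)=2u\int\rho\,dx+o(u).
$$

This proves Theorem 3 for $f=1$. For a general bounded $f$, take a continuous cutoff $0\le\chi\le1$ of compact support with $\int(1-\chi)\rho$ small. The result for $f\chi$ and $1-\chi$ implies the result for $f$. The statement for $Y$ follows by symmetry.

### 3.5 Closed walks, finite chains, and Gaussian growth

#### 3.5.1 Closed walks on the border strip graph

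We prove Corollary 4(a). Write $w_n=\langle\emptyset|H^n|\emptyset\rangle$, $\Phi=\log F$ and $\varepsilon_*=\varepsilon/(\alpha-1)$. We have $w_n\le n!\,\tau^{-n}F(\tau)$. At $\tau=(\log n)/\varepsilon_*$, Theorem 2 gives $\Phi(\tau)=o(n)$, which yields the upper bound.

Under $\mathbb P_\tau$, the number $\mathcal N$ of jumps has the law $w_n\tau^n/(n!F(\tau))$. By Theorem 2,

$$
\log\mathbb E_\tau e^{s\mathcal N/\tau}=\Phi(\tau e^{s/\tau})-\Phi(\tau)=\big(e^{\varepsilon_*s}-1+o(1)\big)\Phi(\tau).
$$

Hence $\mathcal N/(\varepsilon_*\tau\Phi)\to1$ in probability. Since $F/(\tau\Phi)\to\infty$, some $n'\sim\varepsilon_*\tau\Phi$ satisfies $w_{n'}\tau^{n'}\ge n'!$.

Given an even $n$ and a small $\eta>0$, choose $\tau$ with $\varepsilon_*\tau\Phi(\tau)=(1-\eta)n$. Then $\tau\sim(\log n)/\varepsilon_*$, and $n'\le n$ for large $n$. Jensen's inequality for the spectral measure of a finite chain passes to the limit and gives $w_n^{1/n}\ge w_{n'}^{1/n'}\ge n'/(e\tau)$. Letting $n\to\infty$ and then $\eta\to0$ gives the lower bound.

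#### 3.5.2 Finite chains

The first statement of Corollary 4(b) follows from $F^{(N)}\le F$ and Theorem 2. The bound $\log F^{(N)}\le CN\tau$ follows from the norm of the hamiltonian.

For the lower bound, fix an integer $r$. Use (18) with a single interval of $nr$ sites in $[N/2,N)$, where $n\sim N/2r$, and with $n$ births. Divide this interval into $n$ blocks of $r$ sites. By Jensen's inequality for the spectral measure of the killed walk, a walker started uniformly in a block stays there with probability at least $e^{-\eta_r\tau}$, where

$$
\eta_r=\sum_ka_k\min(1,|k|/r).
$$

Placing one walker in each block gives $q_n\ge e^{-n}e^{-\eta_r\tau n}$. Therefore

$$
\log F^{(N)}\ge2n\big[(\varepsilon-\eta_r)\tau-(\alpha-1)\log N-C\big].
$$

Since $\eta_r\to0$ as $r\to\infty$, this proves the second statement.

#### 3.5.3 The criterion for Gaussian growth

We now drop assumption (1) and prove Proposition 5.

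Suppose first that $a$ has an exponential moment, and choose $\eta>0$ with $\sum_{k\ge1}ka_ke^{\eta k}<\infty$. In a finite chain, let

$$
\Psi_t(\lambda)=e^{\eta(1-t/\tau)|\lambda|}\langle\lambda|e^{tH}|\emptyset\rangle .
$$

The logarithmic derivative of $\|\Psi_t\|$ is at most the largest eigenvalue of the symmetric part of the generator of $\Psi_t$. That matrix has diagonal entries $-\eta|\lambda|/\tau$, and its entry for a jump of length $k$ lies in $[0,a_k\cosh\eta k]$.

A diagram with $|X|=d$ has $|\lambda|\ge d^2$ and allows at most $k+4d$ jumps of length $k$. The row sums are thus at most $C(1+d)-\eta d^2/\tau\le C(1+\tau)$. It follows that $\log\|\Psi_\tau\|\le C\tau(1+\tau)$, uniformly in the chain, and this bounds $\log F$.

Conversely, suppose that $a$ has no exponential moment, and fix $r\ge1$ with $a_r>0$. For every $\eta>0$ there are arbitrarily large $k$ with $a_k\ge e^{-\eta k}$. Choose $n\ge k/4$ disjoint pairs of sites $\{x,x+r\}$ in $(0,k)$. For each pair, let the particle at $x-k$ jump to $x$ during $[0,1]$, move within the pair, and jump back from $x$ during $[\tau-1,\tau]$. These histories give

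$$
F(\tau)\ge\big(a_k^2\cosh(a_r(\tau-2))\big)^n .
$$

At $\tau=4\eta k/a_r$, with $k$ large, we get $\log F\ge a_r^2\tau^2/(64\eta)$. Since $\eta$ is arbitrary, $\log F$ is not $O(\tau^2)$.

## 4 Conclusions

For non-negative power-law hopping, exchange statistics controls the leading behaviour of a domain wall in imaginary time. Fermions have a Gaussian echo. For hard-core bosons, exponentially many particles jump an exponentially large distance and form a dilute vicious gas. The pressure of this gas determines both the echo and the limit shape, through equation (4). Its form changes at $\alpha=2$ and $\alpha=3$.

Several questions remain. For $2<\alpha<3$ we have characterized the pressure by its Mayer coefficients, but have no closed form. We have not solved (4) explicitly. Our arguments also rely on positive weights, so they do not give the long-time behaviour in real time or for frustrated signs of the hopping. The discrepancy at order $\tau^3$ is present in real time as well, and should be taken into account when spin experiments are compared with the matrix integral.

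## Appendix A: Stable polynomials

A polynomial is *stable* if it has no zero with all variables in the open upper half-plane. Identifying variables, rescaling them by positive numbers, setting them to zero, and taking limits all preserve stability, unless the result vanishes identically. A stable real polynomial in one variable has only real zeros. We use two published results.

1. A linear map $\mathcal T$ on multiaffine polynomials sends stable polynomials to stable polynomials or zero if its symbol $\mathcal T[\prod_x(z_x+w_x)]$ is stable in all variables $z,w$ [13, Theorem 1.1].
2. A quadratic form with non-negative coefficients is stable if its matrix has exactly one positive eigenvalue [20, Theorem 5.3].

Identify a configuration $X\subseteq\Lambda$ with the monomial $\prod_{x\in X}z_x$. The operator $1+t(\sigma_1^-\sigma_2^++\sigma_2^-\sigma_1^+)$ has the symbol

$$
\big[z_1z_2+w_1w_2+z_1w_2+z_2w_1+t(z_1w_1+z_2w_2)\big]\prod_{x\ne1,2}(z_x+w_x).
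$$

The Hessian of the quadratic factor has eigenvalues $2+t,\,-t,\,-t,\,t-2$. The operator therefore preserves stability for $0\le t\le2$. By the Lie product formula, the invertible operator $e^{TH_\Lambda}$ preserves stability for any non-negative symmetric hopping on a finite set.

## Appendix B: A single long-range random walk

We have $\mathbb Ee^{i\theta\xi(t)}=e^{-t\omega(\theta)}$, where $\omega(\theta)=\sum_ka_k(1-\cos k\theta)$. This function is positive for $0<|\theta|\le\pi$. As $\theta\to0$,

$$
\omega(\theta)\sim\begin{cases}\gamma|\theta|^{\alpha-1},&1<\alpha<3,\\ A\theta^2\log(1/|\theta|),&\alpha=3,\\ D\theta^2,&\alpha>3,\end{cases}\qquad\gamma=2A\int_0^\infty\frac{1-\cos y}{y^\alpha}dy,\quad D=\sum_{k\ge1}k^2a_k. \tag{23}
$$

It follows that $\xi(t\,\cdot)/b(t)$ converges in the Skorokhod topology to a symmetric stable process of index $s=\min(\alpha-1,2)$, for a scale $b(t)$ of polynomial growth. The local limit theorem [21, Section 8.4] states that $b\,\mathbb P(\xi(t)=x)$ differs from the limiting density at $x/b$ by $o(1)$, uniformly in $x$. That density is positive and continuous, which gives (10). For $\alpha\le2$, we also get $P_t\sim ct^{-1/(\alpha-1)}$.

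A walk which travels a distance $y$ in $n$ jumps must make a jump of length at least $y/n$. This has probability at most $Cn^\alpha y^{1-\alpha}$. Averaging over the Poisson number of jumps gives

$$
\mathbb P\Big(\sup_{t'\le t}|\xi(t')|\ge y\Big)\le C(1+t)^\alpha y^{1-\alpha}. \tag{24}
$$

Let $\mathcal R_t$ be the number of sites visited up to time $t$, and let $r(t)=\mathbb E\mathcal R_t$. This function is subadditive, and $R(\tau)=r(2\tau)$. Decomposing at the first visit to each site gives

$$
\int_{[0,\infty)}e^{-qt}\,dr(t)=\Big(\frac q{2\pi}\int_{-\pi}^\pi\frac{d\theta}{q+\omega(\theta)}\Big)^{-1}. \tag{25}
$$

Karamata's Tauberian theorem [21, Theorem 1.7.1] now yields

$$
R(\tau)\sim\begin{cases}4\pi\tau\big/\int_{-\pi}^\pi\omega(\theta)^{-1}d\theta,&1<\alpha<2,\\[2pt] 2\pi^2A\,\tau/\log\tau,&\alpha=2,\\[2pt] \frac{s\sin(\pi/s)}{\Gamma(1+1/s)}(2\gamma\tau)^{1/s},&2<\alpha<3,\\[2pt] 4\sqrt{A\tau\log\tau/\pi},&\alpha=3,\\[2pt] 4\sqrt{2D\tau/\pi},&\alpha>3.\end{cases} \tag{26}
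$$

Ordering the hitting times of $k$ sites and using the strong Markov property gives $\mathbb E\mathcal R_t^k\le k!\,r(t)^k$. More precisely,

$$
\mathbb E\mathcal R_t^2\le2\int_{[0,t]}r(t-t')\,dr(t').
$$

For $\alpha\le2$, the function $r$ is regularly varying with index one. Karamata's theorem, applied to the square of (25), shows that the right side is asymptotic to $r(t)^2$. Hence $\mathcal R_t/r(t)\to1$ in probability, as in [15].

For $s>1$, a stable process with exponent $\gamma'|\theta|^s$ hits points, and (25) holds for the Lebesgue measure of its range, with the integral taken over $\mathbb R$ [22, Section II.5]. The expected measure of its range at time $t$ is therefore $\frac{s\sin(\pi/s)}{\Gamma(1+1/s)}(\gamma't)^{1/s}$. Taking the closure adds only countably many points. Comparison with (23) and (26) shows that, for $\alpha>2$, the process $\xi(T\,\cdot)/R(T)$ converges to the stable process whose range at time $2$ has expected measure one. This is the normalization used in section 2.2.2.
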